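\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Eval}{\mathrm{Eval}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\act}{\mathsf a}
\newcommand{\cheb}{\mathsf T}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\obs}[2]{\begin{center}\fbox{\parbox{0.94\linewidth}{\textbf{Observation #1:} #2}}\end{center}}

\title{How Many Prompts Is a Rollout Worth?\\ A Sharp Exchange Rate for SFT Data with Few Solution Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supervised Fine-Tuning (SFT) and Reinforcement Learning (RL) are often compared after matching the number of prompts or the total number of rollouts. We determine how these two resources trade off when each rollout is summarized by its solution method. First, we prove an exchange law. In minimax risk, $N$ prompts with $k$ rollouts each are asymptotically worth as much as unlimited prompts with $\kappa(k,N)$ rollouts each. The function $\kappa$ is explicit, equals $k$ for $N\ge4^k$, and is asymptotic to $\sqrt{k\log N}$ for $k\gg\log N$. The same $\kappa$ applies to every bounded loss that is Lipschitz in the data source, provided the Lipschitz constant and the number of possible per-prompt records are $N^{o(1)}$. Second, we treat finite policy classes of log-size $L$ and any number of methods. Suppose the demonstrations are correct and each correct method available at test time has frequency at least $\alpha$. As $\alpha\to0$ and $L,N/L\to\infty$, the best learner without a verifier secures, in the worst case, a fraction $\tanh^2(\kappa(k,N/L)\sqrt\alpha)+o(1)$ of the optimal out-of-distribution accuracy. It can need exponentially more prompts than RL. Finally, we find the leading constants in the sample complexity of estimating support size and entropy, for accuracies that vanish subpolynomially. For support size the constant is $1/4$, which closes a factor-six gap left by Wu and Yang.
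\end{abstract}

\section{Introduction}

RL with verifiable rewards has been reported to transfer to new domains better than SFT~\cite{chu}. Hou et al.~\cite{hou} found that much of this difference depends on how the data is counted. With one demonstration per prompt, SFT fell well behind RL. With the same prompts and as many rollouts as RL had used, it caught up. They attributed the gain to rare solution methods, which they identified by annotating every rollout.

Their analysis uses population gradients, so neither the number of prompts nor the number of rollouts appears in it. Standard guarantees for learning from demonstrations use one response per prompt~\cite{foster,joshi}. Neither tells us when two datasets of different shapes should count as equally large. We therefore ask:
\begin{itemize}
\item[1.] \emph{At what rate can prompts be exchanged for rollouts, and does the rate depend on the task?}
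\item[2.] \emph{For which shapes of a matched budget can a learner without a verifier generalize as well as RL?}
\end{itemize}

For the first question, we show that there is a single rate when the number of methods is small (Theorem~\ref{thm:law}). Let $I(x)=(1+x)\log(1+x)+(1-x)\log(1-x)$. A dataset with $k$ rollouts per prompt becomes as useful as an unlimited dataset with $d\le k$ rollouts per prompt when the number of prompts passes $\exp(kI(d/k))$. Well above this threshold it is at least as useful, and well below it is no more useful, up to a vanishing error. This holds for every bounded loss that is Lipschitz in the source. The threshold is located up to factors polynomial in the Lipschitz constant and in the number of possible per-prompt records. Some restriction on the number of methods is necessary (Proposition~\ref{prop:many}).

For the second question, we compute the worst-case out-of-distribution (OOD) accuracy of the best learner from correct demonstrations (Theorem~\ref{thm:sft}). Let $\alpha\to0$ be the frequency of the tail methods, let $L\to\infty$ be the log-size of the policy class, and suppose $\alpha^{-1/2}\ll k\ll\alpha^{-1}$. RL from a base policy with the same tail frequency is nearly optimal once $N\gg L/(k\alpha)$. To guarantee a fixed fraction $\rho$ of the optimum, SFT needs
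\[
N=L\exp\Big((1+o(1))\frac{\artanh^2\sqrt\rho}{k\alpha}\Big)
\]
prompts, and this many suffice. When $k$ is of order $1/\alpha$, both succeed as soon as $N\gg L$.

Finally, we ask how many rollouts are needed to measure the method coverage and the method diversity of a source. These are the classical problems of support size and entropy estimation, whose sample complexities are known up to constant factors~\cite{vv,wy19,wy16,jiao}. We determine both constants when the accuracy tends to zero subpolynomially (Theorem~\ref{thm:const}).

\section{Preliminaries}\label{sec:prelim}

\textbf{Rollout data.} There are $M\ge2$ methods, and $\Delta_M$ is the simplex of distributions on them. A prompt has a state $(c,q,r)$. The label $c\in[T]$ is what the learner sees of the prompt, and $q\in\Delta_M$ is the distribution of its rollouts. The attribute $r$ is hidden and lies in a finite set; for example, it may list the correct methods. A \emph{source} $P$ is any probability law on states.

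A dataset is generated from $N$ independent states. For each, it contains a \emph{record} consisting of $c$ and the histogram of $k$ independent draws from $q$. We write $P^{(k)}$ for the law of a record. The number of possible records is $TH$, where
\[
H=\binom{k+M-1}{M-1}.
\]

\textbf{Decision problems.} A learner maps the dataset to a possibly random action $\act$ and suffers a loss $\ell(\act,P)\in[0,1]$. We require, for some $\Lambda\ge1$,
\[
|\ell(\act,P)-\ell(\act,P')|\le\Lambda\,\TV(P,P')\qquad\text{for all }\act,P,P'.
\]
That is, altering a small fraction of the prompts alters the loss only slightly. One example, with $\Lambda=2$, is the regret of a policy under any per-prompt utility in $[0,1]$. Others, with $\Lambda=1$, are the absolute errors in estimating pass@$K$ or majority-vote accuracy.

Let $R(N,k)$ be the minimax expected loss. Unlimited prompts with $d$ rollouts each reveal exactly $P^{(d)}$, so we define
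\[
R(\infty,d)=\sup_{P'}\ \inf_{\text{law of }\act}\ \sup_{P:\,P^{(d)}=P'^{(d)}}\E\,\ell(\act,P).
\]
Clearly $R(N,d)\ge R(\infty,d)$. Theorem~\ref{thm:law} with $k=d$ shows that $R(N,d)\to R(\infty,d)$.

\textbf{Effective rollout count.} With $I$ as in the introduction and natural logarithms, set
\[
\kappa(k,N)=\max\{u\in[0,k]:\ kI(u/k)\le\log N\}.
\]
The expansion $I(x)=\sum_{m\ge1}x^{2m}/(m(2m-1))$ gives $x^2\le I(x)\le x^2\log4$. Hence
\begin{equation}\label{eq:kappa}
\min\big\{k,\sqrt{k\log_4N}\big\}\le\kappa(k,N)\le\min\big\{k,\sqrt{k\log N}\big\}.
\end{equation}
Moreover, $\kappa=k$ exactly when $N\ge4^k$, and $\kappa\sim\sqrt{k\log N}$ when $\log N=o(k)$.

\section{Main Results}

\subsection{Prompts Convert to Rollouts at a Single Rate}

\begin{theorem}[Exchange Law]\label{thm:law}
Let $k\ge1$ and $0\le d\le k$ be integers. Put $N_*=\exp(kI(d/k))$ and $C=4\sqrt\Lambda\,TH^2$. For every decision problem of Section~\ref{sec:prelim} and every $N$,
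\begin{equation}\label{eq:law}
-C\Big(\frac{N}{N_*}\Big)^{1/4}\ \le\ R(N,k)-R(\infty,d)\ \le\ C\Big(\frac{N_*}{N}\Big)^{1/4}.
\end{equation}
In particular, let $N\to\infty$ with $\Lambda TH=N^{o(1)}$, fix $\delta\in(0,1)$, and write $\kappa=\kappa(k,N)$. Then
\begin{equation}\label{eq:asym}
R\big(\infty,\min\{k,\lceil(1+\delta)\kappa\rceil\}\big)-N^{-\delta/4+o(1)}\le R(N,k)\le R\big(\infty,\lfloor(1-\delta)\kappa\rfloor\big)+N^{-\delta/4+o(1)}.
\end{equation}
\end{theorem}

The threshold $N_*$ does not depend on the loss, the action space or $M$. The condition $H=N^{o(1)}$ holds, for instance, when $M$ is fixed and $k=N^{o(1)}$. The errors in \eqref{eq:asym} are then smaller than every power of $1/k$. The theorem therefore preserves leading constants even for risks that decay polynomially in the number of rollouts.

The number of methods cannot be arbitrary.

\begin{proposition}[Many Methods]\label{prop:many}
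If $k\ge10^4M$, there is a decision problem with $T=\Lambda=1$ such that $R(N,k)\le N^{-1/2}$ for all $N$, while $R(\infty,\lfloor\sqrt{kM}/100\rfloor)\ge1/4$.
\end{proposition}

Since $\kappa\le\sqrt{k\log N}$, the left inequality in \eqref{eq:asym} fails for this problem when $M\gg\log N$.

\obs{1}{When $\Lambda TH=N^{o(1)}$, the minimax value of a dataset is governed by $\kappa(k,N)$. Prompts enter through their logarithm, and $\kappa$ stops growing at $N=4^k$.}

\subsection{The Shape of a Matched Budget Decides Whether SFT Keeps Up with RL}

We next let the learner see the prompts themselves and allow any number of methods. The function $\kappa$ survives because accuracy is a sum over methods, each of which can be treated separately.

\textbf{Data model.} Prompts $x\sim\mu$ and methods $y$ range over countable sets. An arbitrary unknown function $r(x,y)\in\{0,1\}$ says which methods are correct. The SFT data consists of $N$ independent prompts, each with $k$ independent rollouts from an unknown teacher $q(\cdot\mid x)$. As in~\cite{hou}, the OOD test removes solution cues, so that only a known set $A(x)$ of methods remains available. For a finite class $\Pi$ of possibly stochastic policies with $\log|\Pi|\le L$, let
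\[
\Eval(\pi)=\E_{x\sim\mu}\sum_{y\in A(x)}\pi(y\mid x)\,r(x,y),\qquad \OPT=\max_{\pi\in\Pi}\Eval(\pi).
\]

\begin{assumption}[Correct Demonstrations with Covered Tails]\label{ass}
If $r(x,y)=0$, then $q(y\mid x)=0$. If $r(x,y)=1$ and $y\in A(x)$, then $q(y\mid x)\ge\alpha$.
\end{assumption}

\textbf{Learners.} An \emph{SFT learner} is any algorithm that knows $\alpha,A,\Pi$ and maps the data to a policy $\hat\pi$, not necessarily in $\Pi$. This includes cross-entropy training with any architecture and optimizer.

The \emph{RL learner} has a known base policy $\pi_0$ that gives probability at least $\alpha$ to each $y\in A(x)$ used by $\Pi$. It draws $k$ rollouts from $\pi_0$ on each of $N$ prompts and observes their rewards. It then maximizes the importance-weighted reward over $\Pi$.

\begin{theorem}[OOD Generalization at a Finite Budget]\label{thm:sft}
Consider any sequence of parameters with $\alpha\to0$, $L\to\infty$, $N/L\to\infty$ and arbitrary $k\ge1$. Put
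\[
\rho=\tanh^2\!\big(\kappa(k,N/L)\sqrt\alpha\big).
\]
For each fixed $\epsilon>0$, the following hold from some point on.
\begin{itemize}
\item[(a)] Some SFT learner has $\E\,\Eval(\hat\pi)\ge\rho\cdot\OPT-\epsilon$ on every instance satisfying Assumption~\ref{ass}.
\item[(b)] Every SFT learner has such an instance with $\OPT\ge1-\epsilon$ and $\E\,\Eval(\hat\pi)\le\rho+\epsilon$. In that instance, one fixed method is correct on every training prompt.
\item[(c)] If $k\le1/\alpha$, the RL learner has $\E\,\Eval(\hat\pi)\ge\OPT-3\sqrt{L/(\alpha Nk)}$.
\end{itemize}
\end{theorem}

Part (c) is a standard bound, included for comparison. It depends on the budget only through $Nk$. The function $\tanh^2$ comes from a classical extremal property of Chebyshev polynomials. The contribution of (a) and (b) is to identify its argument throughout this range of $N$ and $k$. Substituting $\kappa\sim\sqrt{k\log(N/L)}$ gives the prompt requirement stated in the introduction. In (b), perfect in-distribution accuracy is trivial to attain, so the deficit is entirely OOD.

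The learner in (a) maximizes $\sum_i\sum_{y\in A(x_i)}w(n_{i,y})\pi(y\mid x_i)$, where $n_{i,y}$ counts the rollouts of prompt $i$ that use method $y$. The weights $w$ are explicit and may be negative. Since $w(0)=0$, the gradient is a weighted sum of log-likelihood gradients of the demonstrations.

\obs{2}{In the setting of Theorem~\ref{thm:sft}, SFT can be nearly optimal on all instances if and only if $\alpha k\min\{k,\log(N/L)\}\to\infty$. For RL with $k\le1/\alpha$, it suffices that $\alpha k\cdot N/L\to\infty$.}

\section{A Case Study of Method Coverage and Diversity}

Hou et al.~\cite{hou} compare sources by how many methods they cover and how evenly they use them. In a long-tailed source, many methods are missing from any moderate sample. Suppose we observe $n$ independent methods from an unknown distribution $p$.
\begin{itemize}
\item Let $n_{\rm supp}(S,\epsilon)$ be the least $n$ for which the support size can be estimated with error below $\epsilon S$, for all $p$ whose nonzero masses are at least $1/S$.
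\item Let $n_{\rm ent}(S,\epsilon)$ be the least $n$ for which the entropy can be estimated with error below $\epsilon$, for all $p$ on $[S]$.
\end{itemize}
In both cases the success probability must be at least $0.9$.

Let $h(z)=-z\log z$, and let $E_d$ be the error of its best uniform approximation on $[0,1]$ by polynomials of degree $d$. We use Ibragimov's theorem, recorded in~\cite{jiao}, that $c_{\rm ent}=\lim_{d\to\infty}d^2E_d$ exists in $(0,\infty)$. Numerically, $c_{\rm ent}\approx0.23$.

\begin{theorem}[Sharp Constants]\label{thm:const}
If $S\to\infty$, $\epsilon\to0$ and $\epsilon=S^{-o(1)}$, then
\[
n_{\rm supp}(S,\epsilon)=\Big(\frac14+o(1)\Big)\frac{S}{\log S}\log^2\frac1\epsilon,
\qquad
n_{\rm ent}(S,\epsilon)=\big(c_{\rm ent}+o(1)\big)\frac{S}{\epsilon\log S}.
\]
\end{theorem}

In the same regime, Wu and Yang~\cite[Theorem 2]{wy19} placed the first constant between $1/(2e^2)\approx0.068$ and $1/2.494\approx0.401$. The link with the exchange law is that the $S$ symbols take the place of prompts. Each is observed through $n$ trials, so the attainable accuracy is that of polynomials of degree $\kappa(n,S)\sim\sqrt{n\log S}$.

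\section{Conclusion}

With few methods, one explicit function converts prompts into rollouts for all Lipschitz decision problems. The same function determines how much of a finite budget SFT can turn into OOD accuracy, and it fixes the constants for support size and entropy estimation.

Our results are statistical and worst-case. They assume that rollouts can be grouped into discrete methods, and Theorem~\ref{thm:sft} assumes correct demonstrations. We do not claim that unweighted cross-entropy training attains its bound, and we do not analyze optimization. The finite-budget law for general losses with many methods remains open.

\appendix

\section{Related Works}

\textbf{Theory of SFT and RL.} Hou et al.~\cite{hou} prove a frequency threshold for one population gradient step in a shallow transformer. We take from them the description of rollouts by methods and the OOD test that removes cues. Other comparisons concern the selection of strategies~\cite{cheng} and backtracking~\cite{wei}. Our lower bound applies to every algorithm that uses the SFT data.

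\textbf{Learning from demonstrations.} One response per prompt suffices to match the teacher when the teacher~\cite{foster} or the reward~\cite{joshi} lies in a small known class. We assume neither. Hanneke et al.~\cite{hanneke} show that agnostic learning from one correct label can be impossible. Chakraborty and Ma~\cite{cm} allow the learner several responses at evaluation time. In causal inference, Lee and Weidner~\cite{lw} pool observations with equal covariates to estimate polynomials of an unknown propensity, which is the idea behind our count weights.

\textbf{Populations of parameters.} For $M=2$ and $T=1$, our data is the binomial mixture of Tian et al.~\cite{tian}. The closest predecessor of Theorem~\ref{thm:law} is Vinayak et al.~\cite{vinayak}. They obtained the Wasserstein rates $1/k$ and $1/\sqrt{k\log N}$ up to constants by bounding Bernstein coefficients. Recent work gives rates for smooth mixing densities~\cite{lk} and threshold metrics~\cite{vote}. Polyanskiy and Wu~\cite{pw} characterize the risk of linear functionals, up to constants, by a $\chi^2$ modulus. Up to polynomial factors, $1/N_*$ is the $d$-th eigenvalue of the beta--binomial chain~\cite{dks}. Theorem~\ref{thm:law} turns this quantity into a two-sided comparison that holds for all Lipschitz losses, with the exact constant in $\kappa$.

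\textbf{Polynomial methods.} Unbiased estimation of polynomial approximations, paired with moment-matched priors, goes back to~\cite{lns,cl}. It was developed for entropy and support size in~\cite{wy16,jiao,wy19}, and our proof of Theorem~\ref{thm:const} follows their overall plan. Their upper and lower bounds use different degrees. Lemmas~\ref{lem:weights} and~\ref{lem:approx} have the same exponent, which removes that gap. Lemma~\ref{lem:growth} is the known growth bound for the simplex~\cite{baran}, and Lemma~\ref{lem:cheb} is classical. We prove both for completeness.

\section{Notations and Outline of Proofs}

\textbf{Notations.} For a histogram $j$ of size $k$, let $b_j(q)=\binom{k}{j_1,\dots,j_M}\prod_iq_i^{j_i}$. These polynomials form a basis of the polynomials of degree at most $k$ on $\Delta_M$. For $M=2$, we identify $\Delta_2$ with $[0,1]$ and histograms with $0,\dots,k$. We write $Pf=\int f\,dP$, and $u^2$ and $\sqrt q$ are taken coordinatewise. The Chebyshev polynomial of degree $d$ is $\cheb_d$. For $0\le u\le k$, put
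\[
\Psi_k(u)=\sup_{\tau\ge0}\{u\tau-k\log\cosh\tau\}=\tfrac k2I(u/k).
\]
Thus $N_*=e^{2\Psi_k(d)}$. Since $\Psi_k$ is convex and increasing with $\Psi_k(0)=0$,
\begin{equation}\label{eq:convex}
e^{2\Psi_k(d)}\le s^{1-\delta}\ \text{ if }d\le(1-\delta)\kappa(k,s),\qquad
e^{2\Psi_k(d)}\ge s^{1+\delta}\ \text{ if }(1+\delta)\kappa(k,s)\le d<k.
\end{equation}

\textbf{Roadmap.} Appendix~\ref{app:poly} proves two matching bounds. A bounded polynomial of degree $d$ has an unbiased estimator of size about $e^{\Psi_k(d)}$, and every likelihood $b_j$ is within about $e^{-\Psi_k(d)}$ of a polynomial of degree $d$. Appendices~\ref{app:law}, \ref{app:sft} and~\ref{app:const} deduce the three theorems.

\section{Proofs of the Polynomial Bounds}\label{app:poly}

\subsection{Unbiased Estimation}

\begin{lemma}[Growth off the Simplex]\label{lem:growth}
Let $f$ have degree at most $d$ and $|f|\le1$ on $\Delta_M$. If $\zeta\in\mathbb C^M$ satisfies $\sum_i\zeta_i=1$ and $\sum_i|\zeta_i|=\cosh\tau$ with $\tau\ge0$, then $|f(\zeta)|\le e^{d\tau}$.
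\end{lemma}
\begin{proof}
Write $\zeta=(x+\mathrm iy)^2$ with $x,y\in\mathbb R^M$. Then $x\perp y$, $\|x\|^2-\|y\|^2=1$ and $\|x\|^2+\|y\|^2=\cosh\tau$. So for some real orthonormal $e_1,e_2$, we have $x+\mathrm iy=e_1\cos t+e_2\sin t$ at $t=\mathrm i\tau/2$. The function $t\mapsto f((e_1\cos t+e_2\sin t)^2)$ is a trigonometric polynomial of degree at most $2d$, bounded by $1$ on $\mathbb R$. By the maximum principle, its modulus is at most $e^{2d|\operatorname{Im}t|}$.
\end{proof}

\begin{lemma}[Size of the Weights]\label{lem:weights}
Let $f$ have degree at most $d\le k$ and $|f|\le1$ on $\Delta_M$. Write $f=\sum_jw(j)b_j$, so that $w$ applied to the histogram is unbiased for $f(q)$.
\begin{itemize}
\item[(i)] We have $\max_j|w(j)|\le He^{\Psi_k(d)}$.
\item[(ii)] If $M=2$, $s\ge1$, $\delta\in(0,1)$ and $d\le(1-\delta)\kappa(k,s)$, then $\max_j|w(j)|\le\sqrt{\pi/\delta}\;s^{(1-\delta)/2}$.
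\end{itemize}
\end{lemma}
\begin{proof}
The homogeneous polynomial $F(v)=\sum_jw(j)b_j(v)$ equals $g^kf(v/g)$ whenever $g=\sum_iv_i\ne0$. Fix $j$, put $z=j/k$, and take $v_i=z_ie^{\mathrm it_i}$ with independent uniform angles $t_i$. Extracting a Fourier coefficient gives
\[
|w(j)|\,b_j(z)\le\E_t|F(v)|.
\]
Almost surely $g\neq0$. Define $\tau\ge0$ by $\cosh\tau=1/|g|=\sum_i|v_i/g|$. Lemma~\ref{lem:growth} yields
\begin{equation}\label{eq:F}
|F(v)|\le\exp(d\tau-k\log\cosh\tau)\le e^{\Psi_k(d)}.
\end{equation}
The histogram $j$ is a most likely one under $z=j/k$, so $b_j(z)\ge1/H$. This proves (i).

For (ii), we have $w(0)=f(0)$ and $w(k)=f(1)$, so assume $0<j<k$. Let $\sigma^2=kz(1-z)$. The middle expression in \eqref{eq:F} is at most
\[
e^{(1-\delta)\Psi_k(\kappa(k,s))}|g|^{\delta k}\le s^{(1-\delta)/2}|g|^{\delta k}.
\]
If $t\in[-\pi,\pi]$ is the difference of the two angles, then
\[
|g|^2=1-4z(1-z)\sin^2(t/2)\le e^{-4z(1-z)t^2/\pi^2}.
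\]
Hence $\E_t|g|^{\delta k}\le\sqrt{\pi/(8\delta\sigma^2)}$. The standard estimate $b_j(j/k)\ge(8\sigma^2)^{-1/2}$~\cite[Ch.~10, Lemma~7]{ms} cancels $\sigma$ and finishes the proof.
\end{proof}

\subsection{Approximation of the Likelihood}\label{app:kernel}

Fix $d\le k$. Let $\mathcal V$ consist of the restrictions to the unit sphere of $\mathbb R^M$ of homogeneous polynomials of degree $2d$. It contains all even polynomials of degree at most $2d$. Each monomial of degree $2d$ is a product of two monomials of degree $d$, so $\dim\mathcal V\le H^2$.

Give the sphere its uniform probability measure. By orthogonal invariance, the reproducing kernel of $\mathcal V$ has the form $K(u\cdot u')$, and $K(1)=\int K(u\cdot u')^2\,du'=\dim\mathcal V$. Cauchy--Schwarz gives
\begin{equation}\label{eq:K}
|K|\le H^2,\qquad\int|K(u\cdot u')|\,du'\le H.
\end{equation}
The elements of $\mathcal V$ that are invariant under coordinate sign changes are exactly the polynomials of degree at most $d$ in $q=u^2$.

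\begin{lemma}[Likelihoods Have Low Approximate Degree]\label{lem:approx}
For every histogram $j$ of size $k$, there is a polynomial $p_j$ of degree at most $d$ with $|b_j-p_j|\le2H^2e^{-\Psi_k(d)}$ on $\Delta_M$.
\end{lemma}
\begin{proof}
Let $F(u)=b_j(u^2)$. Its orthogonal projection onto $\mathcal V$ is sign-invariant, so it has the form $p_j(u^2)$. Fix a unit vector $u$, and define
\[
G(t)=\E_vF(u\cos t+v\sin t),
\]
where $v$ is a uniform unit vector orthogonal to $u$. This function is even and has the form $\sum_{|m|\le k}g_me^{2\mathrm imt}$.

For complex $t$ with $|\operatorname{Im}t|=\tau/2$, the multinomial theorem gives
\[
|G(t)|\le(|\cos t|^2+|\sin t|^2)^k=\cosh^k\tau.
\]
Thus $|g_m|\le e^{-|m|\tau}\cosh^k\tau$ for every $\tau\ge0$, and so $|g_m|\le e^{-\Psi_k(d)}$ for $|m|>d$. The truncation $G_d$ to $|m|\le d$ therefore satisfies $|G-G_d|\le2ke^{-\Psi_k(d)}$ on $\mathbb R$.

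Put $t(u')=\arccos(u\cdot u')$. Since $G_d$ is an even polynomial of degree at most $2d$ in $\cos t$, the function $u'\mapsto G_d(t(u'))$ lies in $\mathcal V$ and is reproduced by $K$. Also $F(u)=G(0)$ and $p_j(u^2)=\int K(u\cdot u')G(t(u'))\,du'$. Hence
\[
F(u)-p_j(u^2)=(G-G_d)(0)-\int K(u\cdot u')\,(G-G_d)(t(u'))\,du'.
\]
By \eqref{eq:K}, this is at most $2k(1+H)e^{-\Psi_k(d)}$ in modulus. Finally, $k\le H-1$.
\end{proof}

\subsection{Consequences in One Dimension}

\begin{lemma}[Hiding a Moment-Matched Pair]\label{lem:hide}
Fix $\xi\in(0,1)$. Let $s\to\infty$, $k\le\log^3s$, and $a\in[0,1/2]$ with $ka=o(\log s)$. Suppose that laws $\nu_0,\nu_1$ on $[0,1]$ have the same moments up to degree $d\ge(1+\xi)\kappa(k,s)$. Put $\gamma=s^{-\xi/2}$. There is a law $U$ on $[a,1]$ such that the laws $\tilde\nu_i=(1-\gamma)\nu_i+\gamma U$ satisfy
\[
\chi^2\big(\tilde\nu_1^{(k)}\,\|\,\tilde\nu_0^{(k)}\big)=o(1/s).
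\]
\end{lemma}
\begin{proof}
Let $U$ be the law of $\max\{a,j/k\}$ for uniform $j\in\{0,\dots,k\}$. If $d\ge k$, the divergence is zero. Otherwise, Lemma~\ref{lem:approx} and \eqref{eq:convex} give $|\nu_1b_j-\nu_0b_j|^2\le s^{-1-\xi+o(1)}$.

We have $b_j(j/k)\ge1/(k+1)$, and $b_j(a)\ge b_0(a)=(1-a)^k$ when $j\le ka$. So $Ub_j\ge s^{-o(1)}$ uniformly in $j$. Summing over $j$ bounds the divergence by $s^{-1-\xi/2+o(1)}$.
\end{proof}

\begin{lemma}[Chebyshev Pair]\label{lem:cheb}
Let $a\in(0,1)$, $\theta=\artanh\sqrt a$ and $d\ge1$.
\begin{itemize}
\item[(i)] There is a polynomial $\varphi:[0,1]\to[0,1]$ of degree $d$ with $\varphi(0)=0$ and $\varphi\ge\tanh^2(d\theta)$ on $[a,1]$.
\item[(ii)] Every polynomial $p$ of degree at most $d$ satisfies $|p(0)|\le\cosh(2d\theta)\max_{[a,1]}|p|$.
\item[(iii)] There are laws $\nu_1$ on $[a,1]$ and $\nu_0$ on $\{0\}\cup[a,1]$ with the same moments up to degree $d$, with mean at most $\sqrt a$, and with $\nu_0([a,1])=\tanh^2(d\theta)$.
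\end{itemize}
\end{lemma}
\begin{proof}
The map $x(z)=(1+a-2z)/(1-a)$ sends $[a,1]$ onto $[-1,1]$, and $x(0)=\cosh2\theta$. For (i), take
\[
\varphi(z)=\frac{\cosh(2d\theta)-\cheb_d(x(z))}{\cosh(2d\theta)+1}.
\]

Define $z_0<\dots<z_d$ by $x(z_i)=\cos(i\pi/d)$. Lagrange interpolation gives $p(0)=\sum_i\lambda_ip(z_i)$, where $\lambda_i$ has sign $(-1)^i$. Taking $p=1$ and $p=\cheb_d\circ x$ gives $\sum\lambda_i=1$ and $\sum|\lambda_i|=\cosh(2d\theta)$. This proves (ii). It also shows that the positive weights sum to $\cosh^2(d\theta)$. So
\[
\nu_1=\frac{\sum_{i\text{ even}}\lambda_i\delta_{z_i}}{\cosh^2(d\theta)},\qquad
\nu_0=\frac{\delta_0+\sum_{i\text{ odd}}|\lambda_i|\delta_{z_i}}{\cosh^2(d\theta)}
\]
are probability laws with matching moments and the stated mass.

In the variable $x$, the node polynomial is $\omega(x)=(x^2-1)\cheb_d'(x)/d$. It satisfies $\omega(x(0))=\sinh(2\theta)\sinh(2d\theta)$, and $|\omega'|$ equals $d$ at interior nodes and $2d$ at the two ends. Since $x(0)-x(z_i)=2z_i/(1-a)$,
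\[
\sum_i|\lambda_i|z_i=\frac{1-a}2\sinh(2\theta)\sinh(2d\theta)=\sqrt a\sinh(2d\theta).
\]
The common mean is therefore $\sqrt a\tanh(d\theta)$.
\end{proof}

\section{Proofs of the Exchange Law}\label{app:law}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Let $\mathcal F_d$ be the space of functions of $(c,q)$ that are polynomials of degree at most $d$ in $q$. Two sources have the same law $P^{(d)}$ exactly when they agree on $\mathcal F_d$. Call such a class of sources a \emph{fiber}. Fix $\gamma\in(0,1)$. In the reference sources $U$ below, $c$ is uniform and independent of $q$, and $r$ is constant.

\textbf{Upper bound.} Under $U$, let $q=u^2$ with $u$ uniform on the sphere. Let $\bar K(q,q')$ be the average of $K(\sqrt q\cdot u')$ over all choices of signs in $u'=(\pm\sqrt{q_i'})_i$. By Appendix~\ref{app:kernel}, $\bar K$ has degree at most $d$ in each variable, is bounded by $H^2$, and reproduces polynomials of degree at most $d$ under $U$.

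The learner chooses a source $\hat P$ for which $\hat P^{(k)}$ is closest in $\ell_1$ to the empirical law of the records. Since there are $TH$ possible records,
\[
\E\|\hat P^{(k)}-P^{(k)}\|_1\le2\sqrt{TH/N}.
\]
It then plays a randomized action that is arbitrarily close to minimax for the fiber of $(1-\gamma)\hat P+\gamma U$.

We show that this fiber usually contains a source close to $P$. Define
\[
g(c,q)=T\int\mathbf 1\{c'=c\}\,\bar K(q,q')\,d(\hat P-P)(c',q',r').
\]
The reproducing property gives $U(fg)=(\hat P-P)f$ for all $f\in\mathcal F_d$. Lemma~\ref{lem:weights}(i), applied to $\bar K(q,\cdot)/H^2$, gives
\[
\sup|g|\le TH^3\sqrt{N_*}\,\|\hat P^{(k)}-P^{(k)}\|_1.
\]
If $\sup|g|\le\gamma$, then
\[
P''=(1-\gamma)P+\big(\gamma+(1-\gamma)g\big)U
\]
is a probability law in the chosen fiber. It dominates $(1-\gamma)P$, so $\TV(P,P'')\le\gamma$. Bounding the complementary event by Markov's inequality, we obtain
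\begin{equation}\label{eq:up}
R(N,k)\le R(\infty,d)+\Lambda\gamma+2T^{3/2}H^{7/2}\gamma^{-1}\sqrt{N_*/N}.
\end{equation}

\textbf{Lower bound.} Now let $q$ be uniform on $\Delta_M$ under $U$. Then $U^{(k)}$ is uniform on the $TH$ records. Write $\tilde P=(1-\gamma)P+\gamma U$. If $P$ and $P'$ lie in the same fiber, they give each label the same probability $P(c)$, and Lemma~\ref{lem:approx} yields
\[
|P^{(k)}(c,j)-P'^{(k)}(c,j)|\le4P(c)H^2/\sqrt{N_*}.
\]
Hence $\chi^2(\tilde P^{(k)}\|\tilde P'^{(k)})\le16TH^6/(\gamma N_*)$. By $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, datasets of $N$ records from $\tilde P$ and $\tilde P'$ are within total variation $3\sqrt TH^3\sqrt{N/(\gamma N_*)}$.

Take any learner and any fiber, and choose one source $P'$ in that fiber. Run the learner on data simulated from $\tilde P'$. This defines a randomized action that depends only on the fiber. For every $P$ in the fiber, its law is close to that of the learner's output under $\tilde P$, and $\TV(P,\tilde P)\le\gamma$. Therefore
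\begin{equation}\label{eq:low}
R(\infty,d)\le R(N,k)+\Lambda\gamma+3\sqrt TH^3\gamma^{-1/2}\sqrt{N/N_*}.
\end{equation}

\textbf{Choice of $\gamma$.} The errors in \eqref{eq:up} and \eqref{eq:low} are at most $\Lambda\gamma+3T^2H^4\sqrt x/\gamma$, with $x=N_*/N$ and $x=N/N_*$ respectively. Balancing the two terms gives $2\sqrt{3\Lambda}\,TH^2x^{1/4}\le Cx^{1/4}$. If the balancing value of $\gamma$ is at least $1$, this bound exceeds $1$ and holds trivially. This proves \eqref{eq:law}.

Statement \eqref{eq:asym} follows from \eqref{eq:convex}. When the minimum in it equals $k$, use $R(N,k)\ge R(\infty,k)$ instead.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
Put $\varrho=4\sqrt{M/k}$ and $d=\lfloor\sqrt{kM}/100\rfloor$. By a volume bound, the nonnegative part of the unit ball of $\mathbb R^{M-1}$ contains a $\varrho$-separated set of size at least $(2\varrho)^{-(M-1)}=(\sqrt{k/M}/8)^{M-1}$. Complete each point to a nonnegative unit vector and square it. This gives a set $\mathcal Q\subset\Delta_M$ whose square roots are $\varrho$-separated.

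The polynomials of degree at most $d$ on $\Delta_M$ have dimension
\[
\binom{d+M-1}{M-1}\le\Big(e+\frac{ed}{M-1}\Big)^{M-1}\le\big(0.03e\sqrt{k/M}\big)^{M-1}<|\mathcal Q|.
\]
So a nonzero signed measure on $\mathcal Q$ annihilates them. Its normalized positive and negative parts $P_1,P_0$ have disjoint supports and lie in one fiber.

For the empirical distribution $\hat q$ of $k$ rollouts,
\[
\E\|\sqrt{\hat q}-\sqrt q\|^2\le\E\sum_{i:\,q_i>0}(\hat q_i-q_i)^2/q_i\le M/k.
\]
Nearest-neighbor decoding of $\sqrt{\hat q}$ thus recovers any $q\in\mathcal Q$ with probability at least $3/4$. For arbitrary $q\in\Delta_M$, let $F(q)$ be the probability that the decoder lands in the support of $P_1$. Take the loss $|\act-PF|$ for $\act\in[0,1]$. A sample mean has risk at most $N^{-1/2}$. On the other hand, $P_1F-P_0F\ge1/2$ forces $R(\infty,d)\ge1/4$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sft}}\label{app:sft}

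Throughout, $s=N/L$ and $\kappa=\kappa(k,s)$. We use the standard maximal inequalities of~\cite[Ch.~2]{blm}.

\subsection{The SFT Learner}

Fix $\delta\in(0,1)$ and let $d=\lfloor(1-\delta)\kappa\rfloor$. Take $\varphi$ from Lemma~\ref{lem:cheb}(i) with $a=\alpha$, or $\varphi=0$ if $d=0$. By Lemma~\ref{lem:weights}(ii), its weights satisfy $|w|\le W=\sqrt{\pi/\delta}\,s^{(1-\delta)/2}$. Let $\hat\pi$ maximize over $\Pi$ the objective
\[
\hat J(\pi)=\frac1N\sum_{i=1}^N\sum_{y\in A(x_i)}\pi(y\mid x_i)\,w(n_{i,y}).
\]
Its mean $J(\pi)$ is $\Eval(\pi)$ with $r(x,y)$ replaced by $\varphi(q(y\mid x))$. Assumption~\ref{ass} and $\theta\ge\sqrt\alpha$ give
\[
\tanh^2(d\sqrt\alpha)\,\Eval(\pi)\le J(\pi)\le\Eval(\pi).
\]
The $N$ summands are independent and lie in $[-W,W]$, so $\E\max_\pi(\hat J-J)\le W\sqrt{2/s}$. Therefore
\[
\E\,\Eval(\hat\pi)\ge\E J(\hat\pi)\ge\max_\pi J(\pi)-W\sqrt{2/s}.
\]
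Since $\tanh$ is concave on $[0,\infty)$ and $\tanh^2$ is $1$-Lipschitz, $\tanh^2(d\sqrt\alpha)\ge\rho-2\delta-\sqrt\alpha$. Altogether,
\[
\E\,\Eval(\hat\pi)\ge\rho\cdot\OPT-2\delta-\sqrt\alpha-\sqrt{2\pi/\delta}\,s^{-\delta/2}.
\]
Choosing $\delta<\epsilon/2$ proves (a).

\subsection{The Lower Bound}

It suffices to prove (b) along subsequences on which $\kappa\sqrt\alpha\to c_0\in[0,\infty]$. If $c_0=\infty$, then $\rho\to1$ and an instance with one always-correct method suffices. Otherwise, choose $c_1>c_0$ with $\tanh^2c_1\le\tanh^2c_0+\epsilon/4$. Fix an integer $M\ge\max\{2,4/\epsilon\}$ such that $c_0/\sqrt{1-1/M}<c_1$.

\textbf{Step 1: a hard pair.} Define
\[
(\beta,k')=\begin{cases}\big(1-\frac1M,\ k\big)&\text{if }k\le\log^3s,\\[3pt]
\big(\frac{\log^2s}{k},\ \big\lceil\frac{\log^2s}{1-1/M}\big\rceil\big)&\text{otherwise,}\end{cases}
\qquad a=\alpha/\beta.
\]
Eventually $\beta\le1-1/M$ and $k'\le\log^3s$. In both cases,
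\begin{equation}\label{eq:thin}
\Pr\big(\mathrm{Bin}(k,\beta)>k'\big)=o(1/s),\qquad\kappa(k',s)\sqrt a\to\frac{c_0}{\sqrt{1-1/M}}.
\end{equation}
The first case is immediate. The second uses Chernoff's bound and $\kappa(m,s)\sim\sqrt{m\log s}$ for $m\in\{k,k'\}$. Also $a\to0$, because $\alpha\to0$ in the first case and $\kappa(k',s)\to\infty$ in the second. By \eqref{eq:kappa}, $\kappa(k',s)^2\ge k'$ eventually, so $k'a=O(1)$.

Let $d=\lceil c_1/\artanh\sqrt a\rceil$. Then eventually $d\ge(1+\xi)\kappa(k',s)$ for a fixed $\xi\in(0,1)$. Lemmas~\ref{lem:cheb}(iii) and~\ref{lem:hide} give laws $\tilde\nu_1$ on $[a,1]$ and $\tilde\nu_0$ on $\{0\}\cup[a,1]$ such that
\begin{equation}\label{eq:pair}
\chi^2\big(\tilde\nu_1^{(k')}\|\tilde\nu_0^{(k')}\big)=o(1/s),\qquad
\tilde\nu_0([a,1])\to\tanh^2c_1,\qquad\int z\,d\tilde\nu_0\to0.
\end{equation}

\textbf{Step 2: a random instance.} Prompts are uniform on $D=\lfloor L/\log M\rfloor$ blocks of equal finite size. We make the blocks so large that $N+1$ independent prompts are distinct with probability $1-o(1)$. The methods are $0,1,\dots,M$, and $A(x)=[M]$. The class $\Pi$ consists of the $M^D$ policies that pick one method of $[M]$ in each block.

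Draw independent uniform indices $J_1,\dots,J_D\in[M]$. For each prompt $x$ in block $b$, independently do the following.
\begin{enumerate}
\item Draw $B_1,\dots,B_M$ independently from $\tilde\nu_0$. Call a value \emph{large} if it exceeds $M^{-2}$.
\item If no $B_i$ with $i\ne J_b$ is large, redraw $B_{J_b}$ from $\tilde\nu_1$.
\item If two or more values are large, set all of them to zero.
\end{enumerate}
For $i\in[M]$, set $q(i\mid x)=\beta B_i$ and $r(x,i)=\mathbf 1\{B_i>0\}$. These probabilities sum to at most $\beta+(M-1)/M^2<1$. Method $0$ takes the remaining mass and is always correct. Assumption~\ref{ass} holds because $\beta a=\alpha$.

By \eqref{eq:pair} and Markov's inequality, the redraw occurs with probability $1-o(1)$. When it does, method $J_b$ is correct. So $\OPT\ge1-\epsilon$ with probability $1-o(1)$ over the instance.

\textbf{Step 3: the data does not reveal $J_b$.} Compare the case $J_b=j$ with a null case in which the redraw is omitted throughout block $b$. For one prompt of this block, condition on the initial values $(B_i)_{i\ne j}$. If one of them is large, the two cases coincide. Otherwise nothing is set to zero, and the cases differ only in whether $B_j\sim\tilde\nu_1$ or $B_j\sim\tilde\nu_0$.

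In the latter situation, a rollout can be generated as follows.
\begin{itemize}
\item With probability $\beta$, flip a coin of bias $B_j$. Output $j$ on heads and $0$ on tails.
\item Otherwise, output each $i\in[M]\setminus\{j\}$ with probability $\beta B_i/(1-\beta)$, and output $0$ with the remaining probability.
\end{itemize}
The second branch is valid because $\sum_{i\ne j}B_i\le1/M\le1-\beta$. By \eqref{eq:thin}, outside an event of probability $o(1/s)$, the $k$ rollouts are the same randomized function of $k'$ coin flips in both cases.

Suppose the training prompts are distinct and $n_b$ of them lie in block $b$. By \eqref{eq:pair} and Pinsker's inequality, the two laws of the dataset are within total variation $\sqrt{n_b\cdot o(1/s)}+n_b\cdot o(1/s)$. This has mean $o(1)$, since $\E n_b=N/D=O(s)$. The null law does not depend on $j$. Hence, on a test prompt from block $b$, any learner outputs $J_b$ with probability at most $1/M+o(1)$.

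\textbf{Step 4: accuracy.} Given the indices, the rewards of an unseen prompt are independent of the data. A method in $[M]\setminus\{J_b\}$ is correct there with probability at most $\tilde\nu_0([a,1])$. Averaging over the instance,
\[
\E\,\Eval(\hat\pi)\le\tanh^2c_1+1/M+o(1)\le\rho+\epsilon/2+o(1).
\]
Conditioning on $\OPT\ge1-\epsilon$ changes this bound by $o(1)$. Some instance therefore satisfies (b).

\subsection{The RL Learner}

The RL objective is the average of $\mathbf 1\{y\in A(x)\}\,r(x,y)\pi(y\mid x)/\pi_0(y\mid x)$ over the $Nk$ rollouts. It is unbiased for $\Eval(\pi)$. Given the prompts, its terms are independent, lie in $[0,1/\alpha]$, and have second moment at most $1/\alpha$.

Put $u=L/(\alpha Nk)$; we may assume $u\le1$. Apply Bernstein's maximal inequality over the rollouts and Hoeffding's over the prompts. This gives
\[
\OPT-\E\,\Eval(\hat\pi)\le\sqrt{2u}+u/3+\sqrt{L/(2N)}.
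\]
For $k\le1/\alpha$ we have $L/N\le u$, so the right side is at most $3\sqrt u$. This proves (c). \qed

\section{Proof of Theorem~\ref{thm:const}}\label{app:const}

Let $n_0$ denote $S\log^2(1/\epsilon)/(4\log S)$ for support size and $c_{\rm ent}S/(\epsilon\log S)$ for entropy. In both cases $n_0=S^{1+o(1)}$. Fix $\eta\in(0,1)$. We show that $(1+\eta)n_0$ samples suffice and that $(1-\eta)n_0$ do not.

\subsection{Upper Bounds}

Let $n=\lceil(1+\eta)n_0\rceil$, and fix $\delta\in(0,1)$ with $(1-\delta)^2(1+\eta)>1$. Put
\[
d=\lfloor(1-\delta)\kappa(n-1,S)\rfloor\sim(1-\delta)\sqrt{n\log S},\qquad W=\sqrt{\pi/\delta}\,S^{(1-\delta)/2}.
\]
Since $\Psi_k(u)$ decreases in $k$, we also have $d\le(1-\delta)\kappa(n,S)$. For a polynomial $f$ of degree $d$, take its weights $w$ with $k=n$. If $n_y$ is the count of symbol $y$, then $\sum_yw(n_y)$ is unbiased for $\sum_yf(p_y)$.

\textbf{Support size.} Take $f=\varphi$ from Lemma~\ref{lem:cheb}(i) with $a=1/S$. Unseen symbols contribute $w(0)=0$. The bias is at most
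\[
S\cosh^{-2}(d/\sqrt S)\le4Se^{-2d/\sqrt S}=4S\epsilon^{(1-\delta)\sqrt{1+\eta}+o(1)}=o(\epsilon S).
\]
By Lemma~\ref{lem:weights}(ii), changing one sample changes the estimator by at most $4W$. The Efron--Stein inequality bounds the variance by $8nW^2=S^{2-\delta+o(1)}=o(\epsilon^2S^2)$. Chebyshev's inequality concludes.

\textbf{Entropy.} Let $f_m$ be the best approximation of $h$ of degree $m$, and take $f=f_d$. The bias is at most
\[
SE_d=\frac{(1+o(1))\,\epsilon}{(1-\delta)^2(1+\eta)}.
\]
For $m\le m'\le2m$, we have $\|f_{m'}-f_m\|_\infty\le2E_m=O(m^{-2})$. Markov's polynomial inequality then gives $\|f_{m'}'-f_m'\|_\infty=O(1)$. Summing over dyadic scales yields $\|f'\|_\infty=O(\log d)$.

The weights of $f'$ with $k=n-1$ are $n(w(j+1)-w(j))$. So Lemma~\ref{lem:weights}(ii) gives $|w(j+1)-w(j)|=O(W\log d/n)$. By Efron--Stein, the variance is $O(W^2\log^2d/n)=S^{-\delta+o(1)}=o(\epsilon^2)$. Chebyshev's inequality again concludes.

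\subsection{Priors with Small Mean}

Let $g$ be continuous on $\mathcal Z=\{0\}\cup[a,1]$, and let $\lambda>0$. Define
\[
\mathcal E=\min_{\deg p\le d}\ \max_{z\in\mathcal Z}\frac{|g(z)-p(z)|}{1+\lambda z}.
\]

\begin{lemma}[Weighted Duality]\label{lem:dual}
There are laws $\nu_0,\nu_1$ on $\mathcal Z$ with the same moments up to degree $d$, with means at most $2/\lambda$, and with $\nu_1g-\nu_0g=2\mathcal E$. Moreover:
\begin{itemize}
\item[(i)] If $g(z)=\mathbf 1\{z>0\}$, $0<a\le1/2$ and $\lambda=1/a$, then $\mathcal E\ge c\,e^{-2d\artanh\sqrt a}$ for an absolute constant $c>0$.
\item[(ii)] If $g=h$, $a=0$ and $\lambda=\xi^3d^2$ with $\xi\in(0,1)$, then $\liminf_{d\to\infty}d^2\mathcal E\ge c_{\rm ent}-O(\xi)$.
\end{itemize}
\end{lemma}
\begin{proof}
By the Hahn--Banach and Riesz theorems, there is a signed measure $\sigma$ on $\mathcal Z$ that annihilates polynomials of degree at most $d$, with $\int(1+\lambda z)\,d|\sigma|\le1$ and $\sigma g=\mathcal E$. Its positive and negative parts have equal mass, at most $1/2$. Double both parts and add the missing mass at $0$. This gives $\nu_1$ and $\nu_0$.

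For the two estimates, we use the Fej\'er polynomial $F_m(z)=(1-\cheb_m(1-2z))/(2m^2z)$ of degree $m-1$. At $z=\sin^2t$, it equals $(\sin mt/(m\sin t))^2$. Hence, on $[0,1]$,
\[
F_m(0)=1,\qquad0\le F_m(z)\le\min\{1,1/(m^2z)\},\qquad1-F_m(z)\le2m^2z.
\]
The last bound follows from Markov's polynomial inequality. Let $p$ attain $\mathcal E$.

(i) Take $m=\lceil a^{-1/2}\rceil$. The polynomial $(1-p)F_m$ is at least $1-\mathcal E$ at $0$, and its modulus is at most $2\mathcal E$ on $[a,1]$. Lemma~\ref{lem:cheb}(ii) gives $\mathcal E\ge\frac13e^{-2(d+m)\artanh\sqrt a}$. Finally, $m\artanh\sqrt a=O(1)$.

(ii) The cosine coefficients of $\log\sin^2(t/2)$ are $-2/l$ for $l\ge1$. Multiplication by $\sin^4(t/2)$ takes a fourth difference of these coefficients, which is $O(l^{-5})$. Truncating the series gives a polynomial $Q$ of degree $d$ with $|zh(z)-Q(z)|=O(d^{-4})$ on $[0,1]$. So $p_1(z)=(Q(z)-Q(0))/z$ satisfies $z|h-p_1|=O(d^{-4})$.

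Take $m=\lceil\xi d\rceil$. Using $F_mp+(1-F_m)p_1$ to approximate $h$, we get
\[
E_{d+m}\le(1+\lambda/m^2)\,\mathcal E+O(m^2/d^4)\le(1+\xi)\,\mathcal E+O(m^2/d^4).
\]
The claim follows from $d^2E_{d+m}\to c_{\rm ent}/(1+\xi)^2$.
\end{proof}

\subsection{Lower Bounds}

Let $n=\lfloor(1-\eta)n_0\rfloor$, and fix $\xi>0$ sufficiently small in terms of $\eta$. Set
\[
k=\lceil\log^2S\rceil,\qquad d=\lceil(1+\xi)\kappa(k,S)\rceil\sim(1+\xi)\sqrt{k\log S},\qquad\beta=\frac{k}{(1+\xi)^2n}=S^{-1+o(1)}.
\]

\textbf{Two indistinguishable priors.} Take a pair from Lemma~\ref{lem:dual}, with parameters specified below. Modify it by Lemma~\ref{lem:hide} with $s=S$, so that $\gamma=S^{-\xi/2}$. Under prior $i\in\{0,1\}$, draw $B_1,\dots,B_{S'}$ independently from $\tilde\nu_i$, where $S'<S$ is specified below. Put
\[
p_y=\beta B_y\quad(1\le y\le S'),\qquad p_0=1-S'\beta\,\E B_1,\qquad Z=\sum_{y=0}^{S'}p_y.
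\]
The value $p_0$ is the same under both priors, and we will check that $p_0\ge1/2$. The unknown distribution is $p/Z$. By Chebyshev's inequality, $|Z-1|\le S^{-1/3}$ with probability $1-o(1)$.

Consider independent counts with laws $\mathrm{Poi}((1+\xi)np_y)$. For $y\ge1$, such a count is the number of heads among $\mathrm{Poi}(k/(1+\xi))$ coins of bias $B_y$. More than $k$ coins are needed with probability $e^{-\Omega(k)}=o(1/S)$. By Lemma~\ref{lem:hide} and Pinsker's inequality, the count vectors under the two priors are within total variation $o(1)$.

With probability $1-o(1)$, the counts sum to at least $n$. Ordering the observations at random then yields $n$ independent samples from $p/Z$. So every estimator based on $n$ samples has the same law under both priors, up to $o(1)$ in total variation. It remains to show that the target values under the two priors concentrate at a distance greater than twice the allowed error.

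\textbf{Support size.} Take $g=\mathbf 1\{z>0\}$, $S'=\lfloor S/8\rfloor$, $\lambda=1/a$, and
\[
a=\frac{1+\xi}{S\beta}=\frac{(1+\xi)^3n}{Sk}.
\]
Since $\epsilon=S^{-o(1)}$, we have $n=o(S\log S)$. Thus $ka=o(\log S)$ and $a\to0$, as Lemma~\ref{lem:hide} requires. Also
\[
1-p_0\le S'\beta(2a+\gamma)\le(1+\xi)/4+o(1)<1/2.
\]
With probability $1-o(1)$, all nonzero masses of $p/Z$ are at least $(1+\xi)/(SZ)\ge1/S$. Next,
\[
2d\artanh\sqrt a\sim(1+\xi)^{5/2}\sqrt{1-\eta}\,\log(1/\epsilon).
\]
For small $\xi$, Lemma~\ref{lem:dual}(i) therefore gives $\mathcal E/\epsilon\to\infty$. The expected support sizes differ by $2(1-\gamma)S'\mathcal E\gg\epsilon S$, and their standard deviations are at most $\sqrt S=o(\epsilon S)$. No estimator can succeed with probability $0.9$ under both priors.

\textbf{Entropy.} Take $g=h$, $a=0$, $\lambda=\xi^3d^2$ and $S'=S-1$. Then
\[
1-p_0\le S\beta(2/\lambda+\gamma)=O_\xi(\epsilon)+o(1)=o(1).
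\]
The entropy of $p/Z$ equals $Z^{-1}\sum_yh(p_y)+\log Z$ and is at most $\log S$. With probability $1-o(1)$, it therefore differs from $\sum_yh(p_y)$ by $O(S^{-1/3}\log S)=o(\epsilon)$. This sum has standard deviation at most $\sqrt S\,h(\beta)=o(\epsilon)$.

We have $h(\beta B)=\beta h(B)+Bh(\beta)$, and $B$ has the same mean under both priors. By Lemma~\ref{lem:dual}(ii), the two expectations of the sum differ by
\[
2(1-\gamma)S'\beta\,\mathcal E\ge\big(2c_{\rm ent}-O(\xi)-o(1)\big)\frac{S}{n\log S}=\frac{2-O(\xi)-o(1)}{1-\eta}\,\epsilon.
\]
For small $\xi$, this exceeds $(2+\eta)\epsilon$. Again no estimator can succeed with probability $0.9$ under both priors. Since $\eta$ was arbitrary, the theorem follows. \qed

\end{document}
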